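# A Short Proof of Fast Length-Squared Sampling for Positive-Semidefinite Matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

Tian showed that a column of an $n\times n$ positive semidefinite matrix can be drawn with probability proportional to its squared $\ell_2$ norm in $O(n)$ expected time. We prove this by sampling uniformly from a list of at most $2n$ indices. The proof needs only that no entry exceeds the larger of its two diagonal entries in magnitude. It uses no eigenvalues, determinants, Cauchy–Schwarz inequality, or weighted sampling routine. A short corollary, with two further elementary inequalities, recovers the bound of $n$ expected rounds for Tian's original algorithm.

## Chapter 1: Introduction

A kernel matrix on $n$ data points has $n^2$ entries, each cheap to evaluate but too numerous to evaluate in full. Many algorithms for such matrices work with a few columns drawn by *length-squared sampling* [FKV04], which selects column $j$ with probability

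$$p_j=\frac{\|\mathbf A_{*,j}\|_2^2}{\|\mathbf A\|_F^2}.$$

These probabilities depend on every entry. Nevertheless, Tian [Tia26, Theorem 1] showed that for a positive semidefinite (psd) matrix, an exact sample costs only $O(n)$ entry queries in expectation. The simplest proof we know of is the later version of Bhattacharjee, Epperly, Musco, and Tian [BEMT26, Theorems 1 and 4]. We ask: *how little does one need to know about psd matrices to prove this result?*

### 1.1 Our Results

We give an exact length-squared sampler that uses $O(n)$ queries and $O(n)$ operations in expectation (Theorem 1). It writes each index into a list once, and adds extra copies of the indices with large diagonal entries. It then performs rejection sampling on uniform pairs from the list. Table 1.1 compares the ingredients of the proofs.

| Proof | Bound on the entries | Bound on the success probability | Drawing an index |
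|---|---|---|---|
| [Tia26] | $2\times2$ minors are nonnegative | Spectral theorem and Cauchy–Schwarz | Constant-time weighted sampler |
| [BEMT26] | $2\times2$ minors are nonnegative | Cauchy–Schwarz | Constant-time weighted sampler |
| Theorem 1 | An entry is bounded by its larger diagonal entry | The list has length at most $2n$ | One array lookup |

Table 1.1: Ingredients used to obtain exact length-squared sampling in $O(n)$ expected time.

Tian's theorem also gives a constant: his particular algorithm stops within $n$ rounds in expectation. Corollary 1 derives that statement in full. If our sampler skips the queries whose answers cannot matter, the remaining trials are exactly his rounds, and it reads at most $2n$ entries in expectation.

### 1.2 Outline

Chapter 2 fixes the model and reviews the earlier ideas we use. Chapter 3 contains the sampler and its analysis. Chapter 4 discusses the extent of the simplification.

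## Chapter 2: Background

### 2.1 Preliminaries

We write $\mathbf A_{*,j}$ for column $j$ of $\mathbf A$, and $\|\mathbf A\|_F^2=\sum_{i,j}\mathbf A_{ij}^2$. An algorithm sees $\mathbf A$ one queried entry at a time. Real arithmetic, comparison, rounding down, array access, and drawing a uniform number from $[0,1)$ each cost one operation.

A real symmetric matrix $\mathbf A$ is *psd* if its quadratic form $\mathbf x^\top\mathbf A\mathbf x$ is nonnegative.

**Fact 1.** If $\mathbf A$ is psd, then $|\mathbf A_{ij}|\le\max\{|\mathbf A_{ii}|,|\mathbf A_{jj}|\}$ for all $i,j$.

*Proof.* Taking $\mathbf x=\mathbf e_i\pm\mathbf e_j$ gives $2|\mathbf A_{ij}|\le\mathbf A_{ii}+\mathbf A_{jj}$. □

In particular, a nonzero psd matrix has a nonzero diagonal. Musco and Woodruff [MW19, Section 1.1] point to this standard fact as the reason a large entry cannot be hidden in a psd matrix.

### 2.2 Sampling Primitives

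**Diagonal Sampling.** The algorithm of [Tia26, BEMT26], which we call the *diagonal sampler*, proceeds in rounds. Each round draws $i$ and $j$ independently from the distribution $d_i=\mathbf A_{ii}/\operatorname{tr}(\mathbf A)$, and stops with output $i$ with probability $\mathbf A_{ij}^2/(\mathbf A_{ii}\mathbf A_{jj})$. We take from these works the idea of sampling a column by applying rejection sampling to a single entry.

Their analysis rests on the inequalities $\mathbf A_{ij}^2\le\mathbf A_{ii}\mathbf A_{jj}$ and $\operatorname{tr}(\mathbf A)^2\le n\|\mathbf A\|_F^2$. Their time bound also treats a draw from $d$ as a constant-time step. This is legitimate, but it calls for a data structure such as Walker's alias table with a linear-time construction [Wal77, Vos91]. Binary search would give only $O(n\log n)$ time.

**Repeated Indices.** Storing each index a number of times roughly proportional to its weight, and correcting by rejection, is a known alternative to the alias table [BL13, All23]. Diakonikolas and Kane [DK16, Proposition 2.7] flatten a distribution $q$ by splitting element $i$ into $1+\lfloor nq_i\rfloor$ pieces. We use the same multiplicities with $q_i$ proportional to $\mathbf A_{ii}^2$, a weighting that appears in [DM05]. Splitting rows and columns into copies also serves as a proof device in [SW24]. We need no theorem from these papers.

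## Chapter 3: Length-Squared Sampling from a List

Our observation is that a product of two positive integers is at least their maximum. Once the squared diagonal entries are rounded up to positive integers, Fact 1 therefore gives the product bound that rejection sampling needs. Measuring these entries in units of their average keeps the list short.

> **Algorithm 1: Length-Squared Sampling from a List**
>
> **Input:** nonzero psd matrix $\mathbf A\in\mathbb R^{n\times n}$.
>
> Read the diagonal and set $\mu=\frac1n\sum_i\mathbf A_{ii}^2$. Form a list with $c_i=1+\lfloor\mathbf A_{ii}^2/\mu\rfloor$ copies of each index $i$. Run independent trials until one succeeds:
>
> 1. Draw $i$ and $j$ independently and uniformly from the list.
> 2. With probability $\mathbf A_{ij}^2/(\mu c_ic_j)$, declare success and return $(i,j)$.

**Theorem 1.** *Algorithm 1 returns $(i,j)$ with probability $\mathbf A_{ij}^2/\|\mathbf A\|_F^2$, so its second index is an exact length-squared sample. In expectation it makes at most $4n$ trials, and it uses $O(n)$ entry queries and operations.*

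*Proof.* Step 2 is well defined because Fact 1 gives

$$\mathbf A_{ij}^2\le\max\{\mathbf A_{ii}^2,\mathbf A_{jj}^2\}\le\mu\max\{c_i,c_j\}\le\mu c_ic_j. \tag{3.1}$$

The list has length $m\le n+\sum_i\mathbf A_{ii}^2/\mu=2n$, and a trial returns $(i,j)$ with probability

$$\frac{c_i}{m}\cdot\frac{c_j}{m}\cdot\frac{\mathbf A_{ij}^2}{\mu c_ic_j}=\frac{\mathbf A_{ij}^2}{\mu m^2}.$$

This is proportional to $\mathbf A_{ij}^2$, so the first success has the stated distribution. The pairs with $i=j$ alone contribute success probability $n/m^2\ge1/(4n)$, which bounds the expected number of trials. Building the list costs $O(n)$, and each trial costs $O(1)$. □

We now recover the original constant. Carry out Step 2 by drawing $u$ uniformly from $[0,\mu c_ic_j)$ and succeeding if $u<\mathbf A_{ij}^2$. Call a trial *live* if $u<\mathbf A_{ii}\mathbf A_{jj}$, a condition that requires no new query. The $2\times2$ principal minors of a psd matrix are nonnegative, so every successful trial is live. We may therefore query $\mathbf A_{ij}$ in live trials only, without changing the output.

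**Corollary 1** (Tian's theorem with its constant)**.** *The live trials are distributed as the rounds of the diagonal sampler. That sampler outputs $i$ with probability $p_i$, after at most $n$ rounds in expectation. Algorithm 1, querying only in live trials, reads at most $2n$ entries in expectation.*

*Proof.* The triple $(i,j,u)$ has constant density $1/(\mu m^2)$, so it is uniform on the disjoint union of the $n^2$ intervals $[0,\mu c_ic_j)$. By (3.1), these contain the intervals $[0,\mathbf A_{ii}\mathbf A_{jj})$. Hence the live trials are independent and uniform on the disjoint union of the latter. Such a trial picks $(i,j)$ with probability $d_id_j$ and then succeeds with probability $\mathbf A_{ij}^2/(\mathbf A_{ii}\mathbf A_{jj})$, which is a round of the diagonal sampler. The output distribution now follows from Theorem 1 and the symmetry of $\mathbf A$.

The live intervals have total length

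$$\sum_{i,j}\mathbf A_{ii}\mathbf A_{jj}\le\sum_{i,j}\frac{\mathbf A_{ii}^2+\mathbf A_{jj}^2}{2}=n^2\mu.$$

Those with $i=j$ have total length $n\mu$ and always give a success. Thus a live trial succeeds with probability at least $1/n$, and at most $n$ occur in expectation. Reading the diagonal takes the other $n$ queries. □

## Chapter 4: Discussion

The earlier proofs were already short, so the gain lies mainly in what the proof depends on. In Theorem 1, the single count $m\le2n$ does the work of both the trace inequality and the weighted sampler, and Fact 1 replaces the determinant inequality.

As a consequence, Theorem 1 holds with the same proof for every nonzero square matrix satisfying the inequality of Fact 1, symmetric or not. This includes all nonzero diagonally dominant matrices. The diagonal sampler does not extend to this class. On the matrix

$$\begin{pmatrix}1&1\\1&0\end{pmatrix}$$

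it never proposes the second index, although $p_2=1/3$.

Corollary 1 does bring back the two inequalities of the earlier analysis, since its display is a case of Cauchy–Schwarz. No proof about the diagonal sampler can avoid establishing them. Its acceptance rule is a probability only because $\mathbf A_{ij}^2\le\mathbf A_{ii}\mathbf A_{jj}$. On diagonal inputs, its bound of $n$ rounds is precisely the statement $(\sum_i\mathbf A_{ii})^2\le n\sum_i\mathbf A_{ii}^2$. We therefore claim no simplification of that round count taken by itself. For the sharp statement together with its running time, the saving is that no separate weighted sampler has to be built or analyzed.

### 4.1 Open Questions

The bound of $4n$ trials in Theorem 1 is attained by the identity matrix. For psd inputs, Corollary 1 reduces the expected number of queries beyond the diagonal to at most $n$. We have not determined the best constant for the larger class of matrices that satisfy only the inequality of Fact 1.
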